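# A short convergence proof for decentralized coordination of plug-in electric vehicle charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zou, Ran, Shi and Hiskens (2016) coordinate $N$ plug-in electric vehicles (PEVs) by letting each respond optimally to a broadcast price, which is then moved toward the marginal cost of generation with step size $\eta$. They proved convergence to the social optimum when $|1-\eta|+2N\kappa\nu\eta<1$, with an explicit iteration count in terms of the maximum price. Here the generation cost is convex with $\kappa$-Lipschitz derivative, the local costs are differentiable and strongly convex with modulus $1/\nu$, and the benefit of charging is concave and continuously differentiable. This paper gives a proof of a few lines under the same assumptions. Each iterate is compared directly with the optimum by adding two first-order conditions, so no multipliers, case analysis or fixed point theorem are needed. The iteration count is retained, and the factor 2 in the condition can be dropped.

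*Keywords:* plug-in electric vehicles; decentralized optimization; price coordination; strong convexity

## 1. Introduction

Prices offer a way to schedule a large fleet of plug-in electric vehicles (PEVs) while leaving each decision with the vehicle's owner. The difficulty is that all vehicles move toward the same cheap hours, so repeated price updates can oscillate. The schemes of Ma, Callaway, and Hiskens (2013) and Gan, Topcu, and Low (2013) suppress this by adding a deviation penalty to each vehicle's cost. Ma, Zou, Ran, Shi, and Hiskens (2016) showed that the curvature of battery degradation costs and demand charges can serve the same purpose.

Their main result, Corollary 4.1 of that paper, states that a relaxed marginal-cost price update converges to the socially optimal schedule under a condition on the step size and the population size. It also bounds the number of iterations. The proof has four stages:

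1. Three lemmas and a theorem give a formula for a vehicle's optimal response.
2. An appendix of cases and subcases shows that this response is Lipschitz in the $\ell_1$ norm.
3. The contraction mapping theorem produces a limiting price.
4. A further case analysis identifies the limit as efficient.

Related iterations have been studied with operator theory. Grammatico, Parise, Colombino, and Lygeros (2016), the closest work in method, establish contraction and nonexpansiveness of optimal responses in weighted Euclidean norms, for quadratic costs and affine prices. Grammatico (2016) obtains exponential convergence of a charging controller, again for quadratic costs. Neither setting covers the general convex costs of Ma et al. (2016). Li, Zhang, and Zhao (2016) identify mean field equilibria with social optima, and interpret such iterations as primal–dual methods. Zou, Hiskens, and Ma (2018) extend the charging framework to networks of transformers.

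The proof given here bypasses all four stages. It starts from the social optimum, which exists by compactness, and measures the distance to it in the Euclidean norm. One inequality then bounds the error of every response, and the triangle inequality bounds the error of the next price. The change of norm costs nothing in the iteration count. The original $\ell_1$ bound already contains a factor $T$, the length of the horizon, and this absorbs the two factors $\sqrt T$ that arise from converting norms.

The device of adding two first-order conditions is classical. It underlies the textbook analysis of Uzawa's method (Ciarlet, 1989, Chapter 9) and the sensitivity theory of strongly monotone variational inequalities (Dafermos, 1988). Paccagnan, Gentile, Parise, Kamgarpour, and Lygeros (2019) apply that theory to aggregative games, including charging games. The contribution of this paper is to show that this device alone yields the whole convergence theorem, with a better constant.

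Section 2 sets out the model, and Section 3 gives the first-order condition for the social optimum. The theorem is proved in Section 4. Section 5 evaluates the bounds on an example, and Section 6 concludes. An appendix, which the proof does not use, rederives the response formula and the $\ell_1$ estimate of Ma et al. (2016). It also shows that, under the same cost assumptions, a sufficiently small step size gives convergence for any $N$. Table 1 collects the notation.

**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $\mathcal U_n$ | Admissible strategies of PEV $n$ |
| $\boldsymbol y(\boldsymbol u)$ | Total demand under the strategies $\boldsymbol u$ |
| $\boldsymbol u^{**},\ \boldsymbol p^{**}$ | Efficient strategies, and the marginal cost they induce |
| $\boldsymbol u_n^*(\boldsymbol p)$ | Optimal response of PEV $n$ to the price $\boldsymbol p$ |
| $\kappa,\ \nu$ | Lipschitz constants of $c'$ and $[g_{nt}']^{-1}$ |
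| $\eta$ | Step size of the price update |

## 2. Formulation of the charging problem

### 2.1. Admissible strategies

The vehicles are indexed by $\mathcal N=\{1,\dots,N\}$ and the time periods by $\mathcal T=\{0,\dots,T-1\}$. PEV $n$ is connected during a nonempty set of periods $\mathcal T_n\subset\mathcal T$ and can accept at most $\Gamma_n>0$ units of energy. Its admissible strategies form the nonempty compact convex set

$$
\mathcal U_n=\Big\{\boldsymbol u_n\in\mathbb R^T:\ u_{nt}\ge0,\quad u_{nt}=0\text{ for }t\notin\mathcal T_n,\quad \sum_t u_{nt}\le\Gamma_n\Big\}.
$$

Write $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_N$. Given a base demand $\boldsymbol d\in\mathbb R^T$, the total demand under $\boldsymbol u\in\mathcal U$ is $\boldsymbol y(\boldsymbol u)=\boldsymbol d+\sum_n\boldsymbol u_n$.

### 2.2. Costs and assumptions

Supplying a demand $y$ for one period costs $c(y)$. PEV $n$ pays a local cost $g_{nt}$ for battery degradation and demand charges, and gains a benefit $h_n$ from the energy it receives. Its utility is

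$$
v_n(\boldsymbol u_n)=h_n\Big(\sum_t u_{nt}\Big)-\sum_t g_{nt}(u_{nt}). \tag{1}
$$

The standing assumptions are:

**(A1)** $c$ is convex and differentiable, and $c'$ is Lipschitz with constant $\kappa>0$ over the range of the total demand.

**(A2)** Each $g_{nt}$ is strictly convex and differentiable on $[0,\Gamma_n]$, and $[g_{nt}']^{-1}$ is Lipschitz with constant $\nu$ on $[g_{nt}'(0),g_{nt}'(\Gamma_n)]$. Equivalently, $g_{nt}$ is differentiable and

$$
\big(g_{nt}'(x)-g_{nt}'(z)\big)(x-z)\ge (x-z)^2/\nu,\qquad x,z\in[0,\Gamma_n]. \tag{2}
$$

**(A3)** Each $h_n$ is concave and continuously differentiable on $[0,\Gamma_n]$. ∎

All of these are assumed by Ma et al. (2016), with the same $\kappa$ and $\nu$. They also require $c$, $g_{nt}$ and $h_n$ to be increasing, $c$ to be strictly convex and $h_n$ to be strictly concave. The proof below does not need those extra conditions.

## 3. Centralized coordination

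**Optimization Problem 1.** Minimize over $\boldsymbol u\in\mathcal U$ the system cost

$$
J(\boldsymbol u)=\sum_t c\big(y_t(\boldsymbol u)\big)-\sum_n v_n(\boldsymbol u_n). \qquad ∎
$$

Since $J$ is continuous and strictly convex, and $\mathcal U$ is compact and convex, there is a unique minimizer $\boldsymbol u^{**}$. It is called the *efficient* solution. The efficient price is

$$
\boldsymbol p^{**}=c'\big(\boldsymbol y(\boldsymbol u^{**})\big), \tag{3}
$$

where $c'$ acts on each component.

At a minimizer over a convex set, the derivative toward any other point of the set is nonnegative. The gradient of $J$ with respect to $\boldsymbol u_n$ at $\boldsymbol u^{**}$ is $\boldsymbol p^{**}-\nabla v_n(\boldsymbol u_n^{**})$, so

$$
\big\langle \boldsymbol p^{**}-\nabla v_n(\boldsymbol u_n^{**}),\ \boldsymbol w-\boldsymbol u_n^{**}\big\rangle\ge0
\qquad\text{for all }n\text{ and all }\boldsymbol w\in\mathcal U_n. \tag{4}
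$$

**Remark.** Ma et al. (2016, Eq. (13)) specify the same point $\boldsymbol u^{**}$ by complementarity conditions. These are what (4) reduces to when no capacity limit is reached. As they observe, no limit is reached if $c$ and $g_{nt}$ are increasing and $h_n(\omega)=-\delta_n(\omega-\Gamma_n)^2$. Indeed, at full charge any period with $u_{nt}^{**}>0$ would have $\partial J/\partial u_{nt}=p_t^{**}+g_{nt}'(u_{nt}^{**})>0$, so reducing $u_{nt}^{**}$ would lower $J$. This fact is not used below.

## 4. Decentralized coordination

### 4.1. Optimal response to a price profile

Facing a price $\boldsymbol p\in\mathbb R^T$, PEV $n$ minimizes the continuous, strictly convex cost

$$
J_n(\boldsymbol u_n;\boldsymbol p)=\langle\boldsymbol p,\boldsymbol u_n\rangle-v_n(\boldsymbol u_n)
$$

over $\mathcal U_n$. The unique minimizer is denoted by $\boldsymbol u_n^*(\boldsymbol p)$.

**Lemma 4.1.** *Under (A1)–(A3), for every $n$ and every $\boldsymbol p\in\mathbb R^T$,*

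$$
\|\boldsymbol u_n^*(\boldsymbol p)-\boldsymbol u_n^{**}\|_2\le\nu\,\|\boldsymbol p-\boldsymbol p^{**}\|_2 .
$$

**Proof.** Write $\boldsymbol w=\boldsymbol u_n^*(\boldsymbol p)$ and $\boldsymbol z=\boldsymbol u_n^{**}$. Optimality of $\boldsymbol w$, and condition (4), give

$$
\langle\boldsymbol p-\nabla v_n(\boldsymbol w),\,\boldsymbol z-\boldsymbol w\rangle\ge0,
\qquad
\langle\boldsymbol p^{**}-\nabla v_n(\boldsymbol z),\,\boldsymbol w-\boldsymbol z\rangle\ge0 .
$$

Adding these and expanding $\nabla v_n$ from (1),

$$
\langle\boldsymbol p^{**}-\boldsymbol p,\,\boldsymbol w-\boldsymbol z\rangle
\ \ge\ \sum_t\big(g_{nt}'(w_t)-g_{nt}'(z_t)\big)(w_t-z_t)+\big(h_n'(\zeta)-h_n'(\omega)\big)(\omega-\zeta),
$$

where $\omega=\sum_t w_t$ and $\zeta=\sum_t z_t$. The sum is at least $\|\boldsymbol w-\boldsymbol z\|_2^2/\nu$ by (2), and the last term is nonnegative because $h_n$ is concave. The Cauchy–Schwarz inequality, applied to the left side, completes the proof. ∎

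### 4.2. Price update

**Algorithm 1** (Ma et al., 2016). Fix $\eta>0$ and an initial price $\boldsymbol p^{(0)}$. For $k=0,1,2,\dots$:

- Every PEV computes $\boldsymbol u_n^{(k+1)}=\boldsymbol u_n^*(\boldsymbol p^{(k)})$.
- The operator broadcasts the new price

$$
\boldsymbol p^{(k+1)}=(1-\eta)\,\boldsymbol p^{(k)}+\eta\,c'\big(\boldsymbol y(\boldsymbol u^{(k+1)})\big). \tag{5}
$$

In practice the loop ends once $\|\boldsymbol p^{(k+1)}-\boldsymbol p^{(k)}\|_1$ falls below a positive tolerance. This must happen if the prices converge. ∎

### 4.3. Convergence

**Theorem 4.1** (Convergence of Algorithm 1). *Assume (A1)–(A3), and let $\alpha$ satisfy*

$$
|1-\eta|+N\kappa\nu\eta\ \le\ \alpha\ <\ 1. \tag{6}
$$

*Then $\boldsymbol p^{(k)}\to\boldsymbol p^{**}$ and $\boldsymbol u^{(k)}\to\boldsymbol u^{**}$ from every initial price. Suppose also that the entries of $\boldsymbol p^{(0)}$ and $\boldsymbol p^{**}$ lie in $[0,\varrho_{\max}]$. Then for every $\varepsilon>0$, the bound $\|\boldsymbol p^{(k)}-\boldsymbol p^{**}\|_1\le\varepsilon$ holds at all iterations $k\ge K(\varepsilon)$, where*

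$$
K(\varepsilon)=\left\lceil\frac{\ln\varepsilon-\ln T-\ln\varrho_{\max}}{\ln\alpha}\right\rceil. \tag{7}
$$

**Remarks.**

(i) Taking $\alpha=|1-\eta|+2N\kappa\nu\eta$ gives Corollary 4.1 of Ma et al. (2016), with the same $K(\varepsilon)$. They call $\varrho_{\max}$ the maximum possible price, and their proof uses it in the sense stated here.

(ii) Taking $\alpha=|1-\eta|+N\kappa\nu\eta$ improves that result. This value is below 1 exactly when $N\kappa\nu<1$ and $0<\eta<2/(1+N\kappa\nu)$, whereas the original condition requires $N\kappa\nu<1/2$.

(iii) The Lipschitz bound on $c'$ is applied only between the demand of an iterate and the efficient demand. In (A1), any interval containing those demands will do.

**Proof of Theorem 4.1.** Let $\boldsymbol e^{(k)}=\boldsymbol p^{(k)}-\boldsymbol p^{**}$. By (3) and (5),

$$
\boldsymbol e^{(k+1)}=(1-\eta)\,\boldsymbol e^{(k)}+\eta\Big[c'\big(\boldsymbol y(\boldsymbol u^{(k+1)})\big)-c'\big(\boldsymbol y(\boldsymbol u^{**})\big)\Big]. \tag{8}
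$$

Using (A1), then Lemma 4.1 and (6),

$$
\|\boldsymbol e^{(k+1)}\|_2
\le|1-\eta|\,\|\boldsymbol e^{(k)}\|_2+\eta\kappa\sum_n\|\boldsymbol u_n^{(k+1)}-\boldsymbol u_n^{**}\|_2
\le\alpha\,\|\boldsymbol e^{(k)}\|_2 .
$$

Hence $\boldsymbol p^{(k)}\to\boldsymbol p^{**}$, and Lemma 4.1 gives $\boldsymbol u^{(k)}\to\boldsymbol u^{**}$. Under the price bound, $\|\boldsymbol e^{(0)}\|_2\le\sqrt T\,\varrho_{\max}$, so

$$
\|\boldsymbol e^{(k)}\|_1\le\sqrt T\,\|\boldsymbol e^{(k)}\|_2\le\alpha^k\,T\varrho_{\max}.
$$

The right side is at most $\varepsilon$ when $k\ge K(\varepsilon)$. ∎

## 5. Numerical illustration

The example of Ma et al. (2016, Section 5.1) has $N=5000$, $\kappa=5.8\times10^{-7}$ and $\nu=1/0.006$, so $N\kappa\nu\approx0.483$. It takes $T=24$, $\varrho_{\max}=0.3$ and $\varepsilon=10^{-4}$. Table 2 compares their reported guarantee with the values given by Theorem 4.1. Their simulation with $\eta=1$ reached this tolerance in about 10 iterations.

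**Table 2.** Guarantees for the example.

| | Step sizes covered | $\alpha$ at $\eta=1$ | $K(\varepsilon)$ at $\eta=1$ |
|---|---|---|---|
| Ma et al. (2016) | $0<\eta<1.017$ | 0.967 | 334 |
| Theorem 4.1 | $0<\eta<1.348$ | 0.483 | 16 |

## 6. Conclusions

Under (A1)–(A3), the convergence theorem of Ma et al. (2016) follows from one comparison of first-order conditions and the triangle inequality. The argument needs no formula for the optimal responses, and it halves the coupling term in the convergence condition. It uses nothing about the sets $\mathcal U_n$ except that they are nonempty compact convex subsets of the domain on which the assumptions hold. It therefore still applies when further convex constraints, such as charging rate limits, are imposed on individual vehicles.

## Appendix. Explicit form of the optimal response

Nothing in this appendix is needed for Theorem 4.1. It gives short proofs of the two auxiliary results of Ma et al. (2016) that Section 4 bypasses, and derives one further consequence. Assumptions (A1)–(A3) remain in force, and the sets $\mathcal U_n$ are those of Section 2.1.

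### A.1. The response formula

Fix $n$. For $t\in\mathcal T_n$, let $\phi_t(s)$ minimize $g_{nt}(x)-sx$ over $x\in[0,\Gamma_n]$. Thus $\phi_t$ is $[g_{nt}']^{-1}$, extended by $0$ on the left and by $\Gamma_n$ on the right. Put $\phi_t=0$ for $t\notin\mathcal T_n$. Each $\phi_t$ is nondecreasing and $\nu$-Lipschitz. Define

$$
u_{nt}(\boldsymbol p,A)=\phi_t(A-p_t).
$$

The total $\sum_t u_{nt}(\boldsymbol p,A)$ is continuous in $A$. It vanishes up to $A=\min_{t\in\mathcal T_n}\{p_t+g_{nt}'(0)\}$, and then increases strictly until it reaches $\Gamma_n$. On that interval it has a continuous, strictly increasing inverse $\mathcal A_n(\boldsymbol p,\cdot)$, defined on $[0,\Gamma_n]$. Hence

$$
f(\omega)=\mathcal A_n(\boldsymbol p,\omega)-h_n'(\omega)
$$

is continuous and strictly increasing. Let $\omega^*=0$ if $f(0)\ge0$, let $\omega^*=\Gamma_n$ if $f(\Gamma_n)\le0$, and otherwise let $\omega^*$ be the zero of $f$.

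**Theorem A.1** (Ma et al., 2016, Theorem 4.1). *With $A=\mathcal A_n(\boldsymbol p,\omega^*)$, the unique optimal response is $\boldsymbol u_n^*(\boldsymbol p)=\boldsymbol u_n(\boldsymbol p,A)$.*

**Proof.** This is the usual Lagrangian sufficiency argument (Everett, 1963). The convex function $A\omega-h_n(\omega)$ has derivative $f(\omega^*)$ at $\omega^*$, so the choice of $\omega^*$ makes it a minimizer over $[0,\Gamma_n]$. For $\boldsymbol w\in\mathcal U_n$,

$$
J_n(\boldsymbol w;\boldsymbol p)=\sum_t\big\{g_{nt}(w_t)-(A-p_t)w_t\big\}+\big\{A\|\boldsymbol w\|_1-h_n(\|\boldsymbol w\|_1)\big\}.
$$

The strategy $\boldsymbol u_n(\boldsymbol p,A)$ is admissible, has total $\omega^*$, and minimizes every term in braces at once. Uniqueness follows from strict convexity. ∎

### A.2. Dependence on the price

Part (i) of the next lemma is Lemma 4.4 of Ma et al. (2016).

**Lemma A.1.** *Let $\boldsymbol w=\boldsymbol u_n^*(\boldsymbol p)$, $\boldsymbol z=\boldsymbol u_n^*(\boldsymbol q)$ and $m=\|\boldsymbol p-\boldsymbol q\|_\infty$. Then:*

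(i) $\|\boldsymbol w-\boldsymbol z\|_1\le2\nu\|\boldsymbol p-\boldsymbol q\|_1$.

(ii) $w_t-z_t\le\nu\big(m-(p_t-q_t)\big)$ *for every $t$.*

**Proof.** By Theorem A.1, $w_t=\phi_t(A-p_t)$ and $z_t=\phi_t(B-q_t)$ for some $A$ and $B$. By its proof, the totals $\omega=\|\boldsymbol w\|_1$ and $\zeta=\|\boldsymbol z\|_1$ minimize $Ax-h_n(x)$ and $Bx-h_n(x)$ respectively. Comparing each minimizer with the other and adding gives

$$
(A-B)(\omega-\zeta)\le0. \tag{9}
$$

(i) By (9) and symmetry, assume $A\le B$ and $\omega\ge\zeta$. Then $w_t-z_t\le\phi_t(B-p_t)-\phi_t(B-q_t)\le\nu|p_t-q_t|$. Therefore

$$
\|\boldsymbol w-\boldsymbol z\|_1=2\sum_t\max\{w_t-z_t,0\}-(\omega-\zeta)\le2\nu\|\boldsymbol p-\boldsymbol q\|_1 .
$$

(ii) The right side is nonnegative. If $A\le B+m$, the claim holds because $\phi_t$ is nondecreasing and $\nu$-Lipschitz. If $A>B+m$, then $\boldsymbol w\ge\boldsymbol z$ componentwise, while (9) gives $\omega\le\zeta$. In that case $\boldsymbol w=\boldsymbol z$. ∎

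### A.3. Populations of any size

The next argument follows the maximum-norm stability analysis of markets with gross substitutes (Arrow, Block, & Hurwicz, 1959).

**Corollary A.1.** *Let $N$ be arbitrary, put $L=N\kappa\nu$, and suppose $0<\eta<2/(1+2L)$. Then the conclusions of Theorem 4.1 hold, without condition (6), for*

$$
\alpha=\max\{1-\eta,\ \eta(1+2L)-1\}\in(0,1).
$$

**Proof.** Write $\boldsymbol e=\boldsymbol e^{(k)}$ and $m=\|\boldsymbol e\|_\infty$. Lemma 4.1 shows that $\boldsymbol u_n^{**}=\boldsymbol u_n^*(\boldsymbol p^{**})$, so Lemma A.1(ii) gives

$$
y_t(\boldsymbol u^{(k+1)})-y_t(\boldsymbol u^{**})\le N\nu(m-e_t).
$$

The right side is nonnegative, and $c'$ is nondecreasing and $\kappa$-Lipschitz. Hence (8) yields

$$
e_t^{(k+1)}\le(1-\eta)e_t+\eta L(m-e_t)\le\alpha m .
$$

The last step holds because the middle expression is affine in $e_t\in[-m,m]$, so it is largest at an endpoint. Exchanging the two prices in Lemma A.1(ii) gives $-e_t^{(k+1)}\le\alpha m$ in the same way.

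Thus $\|\boldsymbol e^{(k)}\|_\infty\le\alpha^k\|\boldsymbol e^{(0)}\|_\infty$. The strategies converge by Lemma 4.1, and (7) follows from $\|\boldsymbol e^{(k)}\|_1\le T\|\boldsymbol e^{(k)}\|_\infty$. ∎
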